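\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sumd}{\sum\nolimits^{\ne}}

\title{Monte Carlo integration with more control variates than sample points: the exact minimax error for periodic mixed smoothness under uniform sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

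\begin{abstract}
A periodic function of $d\ge2$ variables, known to lie in a Sobolev ball of mixed smoothness $s>0$, is evaluated without noise at $n$ independent uniform points. The minimax mean squared error for its integral, over all estimators, is determined asymptotically, including the constant. For the Korobov norm it is
\[
(2s+1)\Bigl\{\frac{2^d s}{(d-1)!\,(s+1)}\Bigr\}^{2s}\,\frac{(\log n)^{2s(d-1)}}{n^{2s+1}} .
\]
It is attained by an unbiased rule with about $(1+1/s)n$ trigonometric control variates, shrunk by Pinsker's factors. The upper bound rests on a variance formula for cross-fitted ridge regression on general control variates whose number may be proportional to $n$. A central limit theorem is obtained as well. These two results require leverages bounded away from one, small off-diagonal leverages, uniformly integrable squared residuals and a stable fit.
\end{abstract}

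\section{Introduction}

The method of control variates improves a Monte Carlo estimate after the sample has been drawn. A linear combination of $m$ functions with known integrals is fitted to the integrand, and only the residual is averaged. More control variates leave a smaller residual, but more coefficients have to be estimated from the same $n$ evaluations. When the integrand and the control variates are jointly Gaussian, estimation multiplies the variance by the loss factor $(n-2)/(n-m-2)$ \cite{LMW}.

Portier and Segers \cite{PS} asked how many control variates should be used in general. They proved that the least squares estimator behaves as if the coefficients were known, under a leverage condition that forces $m=o(n^{1/2})$. In that range further control variates cost nothing in first-order variance, so the best choice of $m$ has to be sought outside it. Later work gave non-asymptotic bounds and selection methods \cite{LPS,MN}, optimal rates on H\"older classes \cite{LPSZ}, and rates for Hilbert spaces of integrands \cite{Krieg}. Rates cannot answer the question either, because all choices of $m$ proportional to $n$ lead to the same order of approximation. One needs the exact asymptotic error, and a lower bound that matches it. The optimal Monte Carlo error is known for the unit ball of $L^2$ \cite{Mathe}, where control variates do not help. We know of no such result for a Sobolev ball in fixed dimension.

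Our main result, Theorem~\ref{thm:pinsker}, provides one. It concerns independent uniform points on the torus of dimension $d\ge2$, and the ellipsoids $\sum_j a_j^2|c_j(f)|^2\le1$ of Fourier coefficients that describe mixed smoothness $s>0$. The minimax mean squared error over all estimators is asymptotic to
\begin{equation}\label{eq:intro}
\frac{\lambda^2}{n-\sum_j\ell_j^2},\qquad\text{where } \ell_j=(1-\lambda a_j)_+ \text{ and $\lambda$ solves } \sum_j\ell_j=n .
\end{equation}
The factors $\ell_j$ have the form found by Pinsker \cite{Pinsker} for a signal in Gaussian noise. Here there is no noise, and $\lambda$ is fixed by a different rule: the effective number of control variates, $\sum_j\ell_j$, equals the sample size. For the Korobov norm, the estimator that attains \eqref{eq:intro} uses about $(1+1/s)n$ control variates. An upper bound of the right order follows from the work of Krieg \cite{Krieg}, whose algorithm serves as our pilot fit. The contribution here is the constant, from above and from below.

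The upper bound comes from Theorem~\ref{thm:clt}, which holds on any probability space. It gives the asymptotic variance and the asymptotic normality of a cross-fitted estimator with $m=O(n)$, under conditions on the leverages, on the tails of the residual and on the stability of the fit. For the related problem of regression adjustment, bias corrections allow powers of $n$ beyond $n^{1/2}$ \cite{LD,Song}. Proportional dimensions have been treated for Gaussian covariates \cite{WDTT,JMSS}, and for an adjustment based on the known Gram matrix \cite{LYW}. The factor $1/(n-\sum_j\ell_j^2)$ is familiar from the prediction risk of ridge regression \cite{Dicker,HMRT,MS}, where it is derived from independence of the covariates or from concentration of their quadratic forms. Our trigonometric control variates have neither property (Example~\ref{ex:cross}). We use instead an expansion in degenerate $U$-statistics, of the kind found in the theory of higher order influence functions \cite{RLTV}. The same expansion produces a function that nearly vanishes on the sample. The main step in the lower bound is to make it vanish exactly, as the absence of noise demands.

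Section~\ref{sec:method} defines the estimator and Section~\ref{sec:clt} gives its asymptotic theory. The minimax theorem is stated in Section~\ref{sec:minimax}. Examples and concluding remarks follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}, and the proofs are in Section~\ref{sec:proofs}.

\section{Control variates and penalized least squares}\label{sec:method}

\subsection{Control variates}

Let $X_1,\dots,X_n$ be independent with law $P$ on a measurable space $S$. The target is $\mu=P(f)=\int f\,dP$, for a real $f\in L^2(P)$. The norm and inner product of $L^2(P)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let $h_0=1,h_1,\dots,h_m$ be orthonormal, with linear span $V$. Give each $h_j$ a \emph{shrinkage factor} $\ell_j\in(0,1]$, and put
\[
Lg=\sum_{j=0}^m\ell_j\langle g,h_j\rangle h_j,\qquad K(x,y)=\sum_{j=0}^m\ell_jh_j(x)h_j(y),\qquad q(x)=K(x,x).
\]
The residual is $\eps=f-Lf$, and $\sigma^2=P(\eps^2)$. If every $\ell_j$ equals one, then $\eps$ is the regression error of \cite{PS} and $q-1$ is the leverage function of that paper.

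\subsection{Cross-fitted estimator}

Let $r$ be an integer with $\sup q<r<n$. For $I\subset\{1,\dots,n\}$ of size $r$, let $\hat f_I$ minimize
\begin{equation}\label{eq:fit}
\sum_{i\in I}\frac{\{f(X_i)-u(X_i)\}^2}{r-q(X_i)}+\sum_{j=0}^m\frac{1-\ell_j}{\ell_j}\langle u,h_j\rangle^2
\end{equation}
over $u\in V$. If there are several minimizers, take the one of least norm. Write $Q_I(u)$ for the quadratic form obtained by setting $f=0$ in \eqref{eq:fit}. Draw subsets $I_1,\dots,I_B$ of size $r$ uniformly, independently of each other and of the sample, and define
\begin{equation}\label{eq:est}
\hat\mu_n(f)=\frac1B\sum_{b=1}^B\Bigl\{P(\hat f_{I_b})+\frac1{n-r}\sum_{i\notin I_b}(f-\hat f_{I_b})(X_i)\Bigr\}.
\end{equation}
This is a linear integration rule. If $\max_j\ell_j<1$, its weights are bounded and it is unbiased. Averaging over splits was proposed for control functionals in \cite{OGC}. The weights $1/\{r-q(X_i)\}$ appear in \cite{NLLM}, where they remove the bias of the inverse of a subsampled matrix.

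\section{Central limit theorem for proportionally many control variates}\label{sec:clt}

\subsection{Set-up}

All the objects of Section~\ref{sec:method}, including $P$ and $f$, may depend on $n$. We assume that $\sigma>0$ and that, as $n\to\infty$,
\[
m=O(n),\qquad B\to\infty,\qquad 0<\liminf r/n\le\limsup r/n<1 .
\]

\subsection{Conditions}

The numbers $K(X_i,X_{i'})/r$ play the role of the entries of the hat matrix. The first condition keeps the diagonal entries below one and makes the others small on average.

\begin{condition}[Leverage]\label{c:lev}
We have $\limsup_{n}\sup_x q(x)/r<1$ and
\begin{equation}\label{eq:four}
\iint K(x,y)^4\,P(dx)\,P(dy)=o(n^3).
\end{equation}
\end{condition}

\begin{condition}[Residual]\label{c:ui}
The sequence $\eps^2/\sigma^2$ is uniformly integrable.
\end{condition}

\begin{condition}[Stability]\label{c:stab}
There is $\eta>0$ such that the event $\Omega_I=\{Q_I(u)\ge\eta\|u\|^2\text{ for all }u\in V\}$ satisfies $B\,\pr(\Omega_I^c)\to0$.
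\end{condition}

If $\limsup_n\max_j\ell_j<1$, then Condition~\ref{c:stab} holds with $\pr(\Omega_I)=1$ for large $n$.

\subsection{Main result}

Define the operator $Tg(x)=n^{-1}\int K(x,y)^2g(y)\,P(dy)$. It is positive semi-definite, and its norm on every $L^p(P)$ is at most $\sup q/n$. Put
\begin{equation}\label{eq:v}
v_n=P(\eps^2)-P(\eps)^2+\sum_{k\ge1}\bigl\{P(T^k(\eps^2))+P(\eps\,T^k\eps)\bigr\}.
\end{equation}

\begin{theorem}[Variance and asymptotic normality]\label{thm:clt}
Assume the set-up above and Conditions~\ref{c:lev} and~\ref{c:ui}.
\begin{enumerate}
\item[(i)] If $\limsup_n\max_j\ell_j<1$, then $n\,\E\{\hat\mu_n(f)-\mu\}^2=v_n+o(\sigma^2)$.
\item[(ii)] If Condition~\ref{c:stab} holds and $\liminf v_n/\sigma^2>0$, then $\sqrt{n/v_n}\,\{\hat\mu_n(f)-\mu\}$ converges in distribution to $\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

The assumption on $v_n$ in (ii) is automatic if $\ell_0=1$, since then $P(\eps)=0$ and $v_n\ge\sigma^2$.

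\subsection{Discussion}

\begin{remark}[Loss factor]
The variance does not depend on $r$, so holding out part of the sample costs nothing to first order. If $\sum_j\ell_j^2h_j^2$ is constant, then
\begin{equation}\label{eq:flat}
\frac{v_n}{n}=\frac{\sigma^2}{n-\sum_j\ell_j^2}+\frac1n\Bigl\{\sum_{k\ge1}P(\eps\,T^k\eps)-P(\eps)^2\Bigr\}.
\end{equation}
The first term contains the Gaussian loss factor, with $\sum_j\ell_j^2$ in place of $m$.
\end{remark}

\begin{remark}[Small leverages]
If $\sup q=o(n)$, then Condition~\ref{c:lev} holds, because the integral in \eqref{eq:four} is at most $(\sup q)^3$. If also $\ell_0=1$, then $v_n\sim\sigma^2$. For comparison, the leverage condition of \cite{PS}, for the estimator without splitting, is $\sup q=o(n/m)$. On the other hand, Condition~\ref{c:ui} is stronger than the Lindeberg condition used there.
\end{remark}

\section{Minimax integration error}\label{sec:minimax}

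\subsection{Set-up}

Fix $d\ge2$ and $s>0$. Let $P$ be uniform on the torus $S=\mathbb R^d/\mathbb Z^d$, identified with $[-1/2,1/2)^d$. For $j\in\mathbb Z^d$, put
\[
\chi_j(x)=e^{2\pi\mathrm i\,j\cdot x},\qquad c_j(f)=P(f\bar\chi_j),\qquad\rho_j=\prod_{\alpha=1}^d\max(1,|j_\alpha|).
\]
Fix numbers $a_j=a_{-j}$ such that $a_j/\rho_j^s$ is bounded away from zero and infinity, and let
\[
\cF=\Bigl\{f:S\to\mathbb R\ :\ \sum_ja_j^2|c_j(f)|^2\le1\Bigr\}.
\]
These sets are the unit balls of the periodic Sobolev space of dominating mixed smoothness $s$, under its translation-invariant Hilbert norms. The choice $a_j=\rho_j^s$ gives the Korobov norm. The minimax error is
\[
R_n=\inf_{\tilde\mu}\,\sup_{f\in\cF}\E\{\tilde\mu-P(f)\}^2,
\]
where $\tilde\mu$ ranges over all measurable functions of $(X_i,f(X_i))_{i\le n}$ and of auxiliary independent randomness. Let $\lambda=\lambda_n>0$ solve $\sum_j(1-\lambda a_j)_+=n$, and define
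\[
\ell_j^*=(1-\lambda a_j)_+,\qquad\gamma_n=\frac1n\sum_j(\ell_j^*)^2,\qquad R_n^*=\frac{\lambda^2}{n(1-\gamma_n)} .
\]

\subsection{Main results}

\begin{theorem}[Minimax error]\label{thm:pinsker}
In the set-up above, with $d\ge2$ and $s>0$, we have $R_n/R_n^*\to1$. The minimax error is attained asymptotically by unbiased linear rules of the form $P(\tilde f)+\hat\mu(f-\tilde f)$. Here $\tilde f$ is a pilot fit based on $o(n)$ of the points, and $\hat\mu$ is the estimator \eqref{eq:est} on the remaining points, with trigonometric control variates and factors satisfying $\sum_j|\ell_j-\ell_j^*|=o(n)$.
\end{theorem}

A frequency that is not used is given the factor $\ell_j=0$.

\begin{corollary}[Korobov norm]\label{cor}
If $d\ge2$, $s>0$ and $a_j=\rho_j^s$, then
\[
R_n\sim(2s+1)\Bigl\{\frac{2^ds}{(d-1)!\,(s+1)}\Bigr\}^{2s}\frac{(\log n)^{2s(d-1)}}{n^{2s+1}},
\]
and the rules in Theorem~\ref{thm:pinsker} can be taken to have $\{1+1/s+o(1)\}\,n$ control variates.
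\end{corollary}

\subsection{Discussion}

\begin{remark}[Origin of the factors]
The supremum over $\cF$ of the first term in \eqref{eq:flat} is
\begin{equation}\label{eq:crit}
\frac{\sup_j(1-\ell_j)^2/a_j^2}{n-\sum_j\ell_j^2}.
\end{equation}
If the numerator equals $t^{-2}$, the best choice is $\ell_j=(1-a_j/t)_+$. The reciprocal of \eqref{eq:crit} is then $nt^2-\sum_j(t-a_j)_+^2$, with derivative $2t(n-\sum_j\ell_j)$. Thus $\ell^*$ is the unique minimizer of \eqref{eq:crit} among factors with $\sum_j\ell_j^2<n$. Theorem~\ref{thm:pinsker} shows that the remaining terms of \eqref{eq:flat} can be made harmless, and that no other use of the sample does better.
\end{remark}

\begin{remark}[No shrinkage]
For the Korobov norm and factors restricted to $\{0,1\}$, the criterion \eqref{eq:crit} is smallest at $m\sim2sn/(2s+1)$. Its value then exceeds $R_n^*$ asymptotically by the factor $\{(s+1)(2s+1)/(2s^2)\}^{2s}$, which is $9$ for $s=1$. This compares two values of \eqref{eq:crit}. We do not claim a risk formula for ordinary least squares without splitting.
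\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[Hyperbolic crosses]\label{ex:cross}
On the torus of dimension $d\ge2$, take the sines and cosines with frequencies $\rho_j\le N$, where $N$ is such that $m\asymp n$. If a sine and its cosine share the same factor, then $q=\sum_j\ell_j$ is constant, and \eqref{eq:four} holds by Lemma~\ref{lem:layer} below. Quadratic forms in $h=(h_0,\dots,h_m)'$ nevertheless fail to concentrate. For $g(x)=\cos(2\pi x_1)$, the matrix $A=P(ghh')$ has norm at most one, while $h'Ah=\{1+o(1)\}\,m\,g$, since a unit shift moves only $o(m)$ frequencies out of the cross.
\end{example}

\begin{example}[Spherical harmonics]
Let $P$ be uniform on the unit sphere of $\mathbb R^d$, with $d\to\infty$. Let $V$ consist of the polynomials of degree at most a fixed $k$, with $m=O(n)$, and let $\ell_j$ depend only on the degree of the spherical harmonic $h_j$. Again $q$ is constant. Hypercontractivity \cite{Beckner} bounds the integral in \eqref{eq:four} by $O(m^2)$. Hence $T$ has bounded Hilbert--Schmidt norm. It commutes with rotations, so its eigenvalues on centred functions have multiplicity at least $d$ and are $O(d^{-1/2})$. If $\ell_0=1$ and $\limsup q/r<1$, it follows that $v_n/n\sim\sigma^2/(n-\sum_j\ell_j^2)$ for every sequence of integrands. By \cite{Oliveira}, Condition~\ref{c:stab} holds even without shrinkage if $m/r$ is below a constant depending on $k$ and $B$ grows slowly.
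\end{example}

\begin{example}[Post-stratification]
For the indicators of $m+1$ cells of equal probability, with $\ell_j=1$, the integral in \eqref{eq:four} is $(m+1)^3$. It has the same order for univariate trigonometric polynomials. In these two cases Condition~\ref{c:lev} holds if and only if $m=o(n)$. This is why $d=1$ is excluded from Theorem~\ref{thm:pinsker}.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

For periodic mixed smoothness and independent uniform points, control variates are asymptotically minimax among all methods, once they are numerous enough and suitably shrunk. Some limits of this conclusion should be kept in mind.

\paragraph{Other function classes.}
For $d=1$ and for isotropic smoothness, \eqref{eq:four} fails when $m\asymp n$. The minimax constant for those classes is not determined here.

\paragraph{Designed points.}
The lower bound concerns a given independent uniform sample. If the points may be chosen, randomized Frolov rules remove the logarithm from the rate \cite{Ullrich}.

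\paragraph{Computation and adaptation.}
We count evaluations of the integrand only. A direct implementation of \eqref{eq:est} takes $O(Bn^3)$ operations, where $B$ may grow arbitrarily slowly. The optimal rule depends on $(a_j)$, though not on the radius of the ball. Our proofs give no useful rate of convergence for $R_n/R_n^*$.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change between occurrences. We write $(r)_k=r(r-1)\cdots(r-k+1)$, and $\sumd$ for a sum over tuples of distinct indices. To \emph{centre} a variable of a function is to subtract the $P$-average of the function over that variable.

\subsection{Paths}\label{ss:paths}

In this subsection and the next we assume only that $m=O(n)$, $\sup q\le n$, $cn\le r\le n$, and that \eqref{eq:four} holds. Here $\eps$ is any sequence of functions with uniformly integrable squares.

Put $\nu=nP$. Let $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ refer to $L^2$ of a product of copies of $\nu$. Centring is an orthogonal projection in that space. An \emph{edge} is a kernel
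\[
\kappa(x,y)=n^{-1}\sum_j\theta_jh_j(x)h_j(y)\qquad\text{with }\theta_j^2\le\ell_j .
\]
The kernel $K/n$ is an edge bounded by one. The composition of two edges with respect to $\nu$ is an edge. For $\kappa^{(2)}(x,y)=\int\kappa(x,z)\kappa(z,y)\,\nu(dz)$ we have
\begin{equation}\label{eq:edge}
\int\kappa(x,y)^2\,\nu(dy)\le1,\qquad|\kappa^{(2)}|\le1,\qquad\iint(\kappa^{(2)})^4\,d\nu\,d\nu=o(n).
\end{equation}
The first two bounds follow from $q\le n$. The third holds because the integral in \eqref{eq:four} equals $\sum\ell_{j_1}\cdots\ell_{j_4}P(h_{j_1}\cdots h_{j_4})^2$, which is increasing in each factor.

A \emph{path} of fixed length $k$ is a function
\[
F(x_0,\dots,x_k)=\eps(x_0)\,\kappa_1(x_0,x_1)\cdots\kappa_k(x_{k-1},x_k),
\]
where the $\kappa_t$ are edges. Integrating from the last variable backwards gives $\|F\|_\nu^2\le n\|\eps\|^2$. For a permutation $\pi$, put $F^\pi(x_0,\dots,x_k)=F(x_{\pi(0)},\dots,x_{\pi(k)})$.

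Given a partition $(\cA,\cB,\cZ)$ of the variables of a function $G$, with blocks $a,b,z$, define
\[
[G]^4=\iiint\Gamma(a,a',z)^2\,da\,da'\,dz,\qquad\Gamma(a,a',z)=\int G(a,b,z)G(a',b,z)\,db .
\]
All integrals are with respect to products of $\nu$, and blocks may be empty. Thus $[G]$ is the $L^4$ norm in $z$ of the Schatten $4$-norm of the operator with kernel $G(\cdot,\cdot,z)$. It is a norm, it is symmetric in $\cA$ and $\cB$, and it does not increase when a variable is averaged. Call the partition \emph{proper} unless all variables lie in $\cA$ or all lie in $\cB$.

\begin{lemma}\label{lem:path}
Let $F$ be a path of length $k$.
\begin{enumerate}
\item[(a)] If $k\ge1$, centring any set of variables changes $F$ by $O(1)$ in $\|\cdot\|_\nu$.
\item[(b)] If $\pi$ is neither the identity nor the reversal $t\mapsto k-t$, then $\langle F,F^\pi\rangle_\nu=o(n)$.
\item[(c)] If $\sup|\eps|=O(1)$ and all edges equal $K/n$, then $[F]^4=O(n)$ for every proper partition.
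\end{enumerate}
\end{lemma}

\begin{proof}
(a) Averaging $F$ over one variable gives $n^{-1}$ times a path of length $k-1$ whose initial function has norm at most $\|\eps\|$. As a function of $k+1$ variables, this has squared norm at most $n\cdot n^{-2}\cdot n\|\eps\|^2$.

For (b) and (c), we first show that $[G]$ does not increase when $G$ is multiplied by an edge $\kappa(x,y)$ joining an old variable $x$ to a new variable $y$. If $y\in\cZ$, we require $|\kappa|\le1$. By symmetry we may assume $x\notin\cB$. Let $x'$ be the copy of $x$ in $a'$, with $x'=x$ if $x\in\cZ$. According as $y$ lies in $\cA$, $\cB$ or $\cZ$, the integrand $\Gamma^2$ is multiplied by
\[
\kappa^{(2)}(x,x)\,\kappa^{(2)}(x',x'),\qquad\kappa^{(2)}(x,x')^2,\qquad\text{or}\qquad\int\kappa(x,y)^2\kappa(x',y)^2\,\nu(dy).
\]
Each of these is at most one. Similarly, the factor $\eps(x_0)$ multiplies $[\,\cdot\,]$ by at most $\sup|\eps|$. Hence
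\begin{equation}\label{eq:sub}
[F]\le\sup|\eps|\cdot[G]
\end{equation}
whenever $G$ is the product of the edges along a segment $x_u,\dots,x_w$ of the path.

(c) If $\cZ$ is not empty, use a segment consisting of one variable in $\cZ$. Then $G=1$ and $[G]^4=n$. Otherwise some edge $\kappa$ joins $\cA$ to $\cB$, and $[\kappa]^4=\iint(\kappa^{(2)})^2\,d\nu\,d\nu\le n$.

(b) By truncation, uniform integrability and the bound $\|F\|_\nu^2\le n\|\eps\|^2$, we may assume $\sup|\eps|=O(1)$. Consider the nested sets $\{\pi(0),\dots,\pi(t)\}$ for $t<k$. If each were an initial or a final segment of $\{0,\dots,k\}$, then $\pi$ would be the identity or the reversal. So one of them, say $\cA$, is joined to its complement $\cB$ by at least two edges of $F$. Take $\cZ=\emptyset$.

Two successive such edges $\kappa_{u+1}$ and $\kappa_w$ delimit a segment whose ends lie in one class and whose interior lies in the other. Let $G_0$ be the product of its interior edges. Integrating out the two ends gives
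\[
[G]^4=\iint\kappa^{(2)}_{u+1}(x_{u+1},x'_{u+1})^2\,\kappa^{(2)}_w(x_{w-1},x'_{w-1})^2\,G_0(x)^2G_0(x')^2\,dx\,dx' .
\]
Apply $2y^2z^2\le y^4+z^4$ to the first two factors and use \eqref{eq:edge}. This gives $[G]^4=o(n)$, so $[F]=o(n^{1/4})$ by \eqref{eq:sub}.

Only one edge of $F^\pi$ joins $\cA$ to $\cB$. As an operator between the two blocks, $F^\pi$ therefore has rank at most $m+1$. H\"older's inequality for Schatten norms yields
\[
|\langle F,F^\pi\rangle_\nu|\le[F]\,(m+1)^{1/4}\,\|F^\pi\|_\nu=o(n).\qedhere
\]
\end{proof}

If $G$ is centred in each of its $k$ variables, then, with indices in $\{1,\dots,r\}$,
\begin{equation}\label{eq:U}
\E\Bigl\{\sumd G(X_{i_1},\dots,X_{i_k})\Bigr\}^2=\frac{(r)_k}{n^k}\sum_\pi\langle G,G^\pi\rangle_\nu\le k!\,\|G\|_\nu^2 .
\end{equation}
Such sums are uncorrelated for different $k$. Let $F^\circ$ be a path of length $k\ge1$ after centring of all variables except the last. The reversal does not fix the last variable, so \eqref{eq:U} and Lemma~\ref{lem:path} give
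\begin{equation}\label{eq:norm}
\E\Bigl\|\sumd F^\circ(X_{i_1},\dots,X_{i_k},\cdot)\Bigr\|^2=(r/n)^k\,n^{-1}\|F\|_\nu^2+o(1).
\end{equation}

\subsection{Expansion of the residual}\label{ss:exp}

Let $F_k$ be the path of length $k$ with all edges equal to $K/n$. Then $\|F_k\|_\nu^2=nP(T^k(\eps^2))$. Define $D_ig=K(\cdot,X_i)g(X_i)-Lg$. Put $H_0=\eps$ and, with indices in $I=\{1,\dots,r\}$,
\[
H_k=r^{-k}\sumd D_{i_k}\cdots D_{i_1}\eps=(n/r)^k\sumd F_k^\circ(X_{i_1},\dots,X_{i_k},\cdot).
\]
Let $H_k^{(i)}$ be the same sum without the terms that contain the index $i$. It is the average of $H_k$ over $X_i$. By \eqref{eq:norm},
\begin{equation}\label{eq:Hk}
\E\|H_k^{(i)}\|^2\le\E\|H_k\|^2=(n/r)^kP(T^k(\eps^2))+o(1).
\end{equation}

\begin{lemma}\label{lem:exp}
Fix $p\ge1$. Put $H=\sum_{k\le p}(-1)^kH_k$ and $\xi_i=\sum_{k<p}(-1)^kH_k^{(i)}(X_i)$. Then
\begin{align}
H&=\eps-r^{-1}\sum_{i\in I}\xi_iK(\cdot,X_i)+L(H-z),\label{eq:H1}\\
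H(X_i)&=\{1-q(X_i)/r\}\,\xi_i+e_i,\qquad i\in I,\label{eq:H2}
\end{align}
where $\E\|z\|^2$ and $\E e_i^2$ are at most $(n/r)^pP(T^p(\eps^2))+o(1)$.
\end{lemma}

\begin{proof}
We have $H_{k+1}=r^{-1}\sum_iD_iH_k^{(i)}$ and $\sum_iH_k^{(i)}=(r-k)H_k$. These identities give \eqref{eq:H1} with $z=(-1)^pH_p+\sum_{k<p}(-1)^k(k/r)H_k$. The bound on $z$ follows from \eqref{eq:Hk}.

For \eqref{eq:H2}, it suffices to prove that, for $k\ge1$,
\begin{equation}\label{eq:cav}
H_k(X_i)=H_k^{(i)}(X_i)+\frac{q(X_i)}r\,H_{k-1}^{(i)}(X_i)+o_{L^2}(1).
\end{equation}
Indeed, summation then gives $e_i=(-1)^pH_p^{(i)}(X_i)+o_{L^2}(1)$, and $H_p^{(i)}$ is independent of $X_i$.

Consider the terms of $H_k(X_i)$ with $i_t=i$, and split $D_i$ into its two parts. The part $-L$ gives $O(r^{-1})$ times a centred path sum of length $k-1$, evaluated at the independent point $X_i$. Its second moment is $O(r^{-2})$ by \eqref{eq:U}. For $t=k$, the other part gives the second term in \eqref{eq:cav}.

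For $t<k$, condition on $X_i=x$. The other part is then $(n/r)^k$ times a sum as in \eqref{eq:U}. Before centring, its kernel is a path of length $t-1$ ending at $x$, multiplied by a cycle through $x$ with $k-t+1\ge2$ edges. Put $\zeta(x)=\int\{K(x,y)/n\}^4\,\nu(dy)$. Applying $2y^2z^2\le y^4+z^4$ to the two edges of the cycle at $x$ shows that the squared norm of the kernel is at most $\zeta(x)\,T^{t-1}(\eps^2)(x)$. So the second moment is at most $CP(\eps^2\,T^{t-1}\zeta)$. Now $0\le T^{t-1}\zeta\le1$, and $P(T^{t-1}\zeta)\le P(\zeta)\to0$ by \eqref{eq:four}. Uniform integrability of $\eps^2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

Scale $f$ so that $\sigma=1$. Choose $\gamma<1$ with $\sup q\le\gamma r$ for large $n$. Then $(n/r)^pP(T^p(\eps^2))\le\gamma^p$. Let $H_I$ be the function of Lemma~\ref{lem:exp} built from the subsample $I$.

The function $g=f-H_I$ lies in $V$. Put $u_I=g-\hat f_I$. By \eqref{eq:H1},
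\[
g-Lg=r^{-1}\sum_{i\in I}\xi_iK(\cdot,X_i)+Lz .
\]
Take the inner product with $L^{-1}u_I$, the inverse being taken on $V$, and use \eqref{eq:H2}:
\[
\langle L^{-1}g-g,u_I\rangle=\sum_{i\in I}\frac{(f-g)(X_i)-e_i}{r-q(X_i)}\,u_I(X_i)+\langle z,u_I\rangle .
\]
The normal equations of \eqref{eq:fit} give the same identity with $\hat f_I$ in place of $g$ and without $e_i$ and $z$. Subtracting,
\[
Q_I(u_I)=\langle z,u_I\rangle-\sum_{i\in I}\frac{e_i\,u_I(X_i)}{r-q(X_i)} .
\]
On $\Omega_I$, the Cauchy--Schwarz inequality gives $\eta\|u_I\|^2\le Q_I(u_I)\le C(\|z\|^2+r^{-1}\sum_ie_i^2)$. Hence
\begin{equation}\label{eq:close}
\E(\|u_I\|^2\one_{\Omega_I})\le C\gamma^p+o(1),
\end{equation}
with $C$ independent of $p$.

Write $\Delta_I(g)=(n-r)^{-1}\sum_{i\notin I}g(X_i)-P(g)$. If the random function $g$ depends only on the subsample $I$, then $\E\Delta_I(g)^2\le\E\|g\|^2/(n-r)$. Since $f-\hat f_I=H_I+u_I$, the error $\hat\mu_n(f)-\mu$ equals
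\[
Y=B^{-1}\sum_b\Delta_{I_b}(H_{I_b}+u_{I_b}\one_{\Omega_{I_b}})
\]
whenever all the events $\Omega_{I_b}$ occur. That happens surely in case (i), and with probability tending to one in case (ii). Let $Y_p$ be the average of $\Delta_I(H_I)$ over all subsets $I$ of size $r$. Replacing this average by one over $B$ random subsets causes a mean squared error of at most $\E\|H_I\|^2/\{B(n-r)\}=o(1/n)$. With \eqref{eq:close}, we obtain
\begin{equation}\label{eq:YYp}
n\,\E(Y-Y_p)^2\le C\gamma^p+o(1).
\end{equation}

Let $F_k^c$ be $F_k$ centred in all its variables. A uniform $I$ contains $k$ given indices and omits a further given one with probability $(r)_k(n-r)/(n)_{k+1}$. Therefore, with indices in $\{1,\dots,n\}$,
\[
Y_p=\sum_{k=0}^p(-1)^k\,\frac{(n/r)^k(r)_k}{(n)_{k+1}}\sumd F_k^c(X_{i_0},\dots,X_{i_k}).
\]
The fraction is $\{1+o(1)\}/n$, and the terms are uncorrelated. The term $k=0$ contributes $P(\eps^2)-P(\eps)^2$ to $n\,\E Y_p^2$. For $k\ge1$, apply \eqref{eq:U} with $n$ in place of $r$, together with Lemma~\ref{lem:path}. The identity contributes $P(T^k(\eps^2))$, the reversal contributes $P(\eps T^k\eps)$, and the rest is $o(1)$. Thus $n\,\E Y_p^2=v_n+O(\gamma^p)+o(1)$. In view of \eqref{eq:YYp}, letting $p\to\infty$ proves (i).

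For (ii) we use the following consequence of \cite[Theorem~4.2 and Lemma~2.4(vi)]{DP}. Consider finitely many $U$-statistics of fixed, distinct orders. Let their kernels $\Psi$ be non-zero, bounded, symmetric and centred in each variable; the kernels and $P$ may depend on $n$. If $[\Psi]=o(\|\Psi\|_\nu)$ for each kernel and each proper partition, then the standardized statistics converge jointly to independent standard normal variables. In the notation of \cite{DP}, the ratio $[\Psi]^2/\|\Psi\|_\nu^2$ is $n^{(l-t)/2}\|\Psi\star_t^l\Psi\|/\|\Psi\|^2$, with $l=|\cB|$ and $t=|\cB|+|\cZ|$.

Suppose first that $\sup|\eps|=O(1)$. The symmetrization $\Psi_k$ of $F_k^c$ satisfies $[\Psi_k]=O(n^{1/4})$ for proper partitions, by Lemma~\ref{lem:path}(c) and the triangle inequality. Pass to a subsequence along which each $\|\Psi_k\|_\nu^2/n$ converges. Terms with limit zero are negligible in $\sqrt n\,Y_p$, and the criterion applies to the others. So the bounded Lipschitz distance between the law of $\sqrt n\,Y_p$ and $\mathcal N(0,n\E Y_p^2)$ tends to zero. This extends to Condition~\ref{c:ui} by truncation, since $Y_p$ is linear in $\eps$ and $n\E Y_p^2\le C_p\|\eps\|^2$. Now (ii) follows from \eqref{eq:YYp}. \qed

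\subsection{Hyperbolic crosses}

From now on we work in the set-up of Section~\ref{sec:minimax}. Factors always satisfy $\ell_j=\ell_{-j}$, so that $K(x,y)=\sum_j\ell_j\chi_j(x-y)$ and $q=\sum_j\ell_j$. We use the classical count (see, for example, \cite{KSU})
\begin{equation}\label{eq:count}
M(t):=\#\{j:\rho_j\le t\}\sim\frac{2^d}{(d-1)!}\,t(\log t)^{d-1},\qquad t\to\infty .
\end{equation}
Put $N=\lambda^{-1/s}$. The definition of $\lambda$ gives $M(cN)/2\le n\le M(CN)$. Hence $M(N)\asymp n$ and $N\asymp n/(\log n)^{d-1}$. By \eqref{eq:count}, there is also $c_0>0$ such that, for large $n$,
\begin{equation}\label{eq:mid}
\#\{j:c_0\le\lambda a_j\le1/2\}\ge c_0n .
\end{equation}
Since $n(1-\gamma_n)=\sum_j\ell_j^*(1-\ell_j^*)$, it follows that $\limsup\gamma_n<1$ and $R_n^*\asymp\lambda^2/n$.

Let the \emph{layer} $\Lambda_J$ be the union of the blocks $\{j:2^{b_\alpha}\le|j_\alpha|<2^{b_\alpha+1}\text{ for all }\alpha\}$ over all vectors $b$ of non-negative integers with sum $J$. For $J\ge1$ we have $|\Lambda_J|\asymp2^JJ^{d-1}$. Put
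\[
\phi_J=|\Lambda_J|^{-1}\sum_{j\in\Lambda_J}\chi_j,\qquad U_J=\Bigl\{x:\prod_\alpha|x_\alpha|<2^{-J-\sqrt J}\Bigr\}.
\]
Then $|\phi_J|\le\phi_J(0)=1$ and $P(\phi_J^2)=1/|\Lambda_J|$.

\begin{lemma}\label{lem:layer}
For $J\ge1$, we have $P(|\phi_J|)\le CJ^d2^{-J}$, $P(U_J)\le CJ^{d-1}2^{-J-\sqrt J}$, and $|\phi_J|\le CJ^{-1/2}$ outside $U_J$. Moreover, \eqref{eq:four} holds whenever all but $o(n)$ of the frequencies in use satisfy $\rho_j\le CN$.
\end{lemma}

\begin{proof}
Summing geometric series gives
\[
|\phi_J(x)|\le CJ^{1-d}\sum_b\prod_\alpha\min\{1,(2^{b_\alpha}|x_\alpha|)^{-1}\}.
\]
Integration yields the first bound. The second is the volume of the region under a hyperbola.

Put $y_\alpha=-\log_2|x_\alpha|$. The product above is $2^{-D(b)}$, where $D(b)=\sum_\alpha(b_\alpha-y_\alpha)_+$. Outside $U_J$,
\[
\sum_\alpha|b_\alpha-y_\alpha|=2D(b)+\sum_\alpha y_\alpha-J\le2D(b)+\sqrt J .
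\]
So at most $C(t+\sqrt J)^{d-1}$ vectors $b$ with sum $J$ have $D(b)\le t$. Therefore $|\phi_J(x)|\le CJ^{(1-d)/2}$, which is at most $CJ^{-1/2}$ because $d\ge2$.

It follows that $P(\phi_J^4)\le CJ^{-1}P(\phi_J^2)+P(U_J)=o(1/|\Lambda_J|)$. The $L^4$ norm of $\sum_{j\in\Lambda}\chi_j$ is thus $o(|\Lambda|^{3/4})$ for $\Lambda=\Lambda_J$ as $J\to\infty$, and it is at most $|\Lambda|^{3/4}$ for any set $\Lambda$. Only $o(n)$ frequencies with $\rho_j\le CN$ have a zero coordinate. The others lie in layers with $2^J\le CN$, whose sizes grow geometrically. The triangle inequality in $L^4$, and monotonicity of the integral in \eqref{eq:four} in the factors, give the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pinsker}: upper bound}

Fix $\theta\in(0,1)$, then a sufficiently small $\delta>0$, and then $\eta\in(0,1)$. The constants below do not depend on these three numbers.

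\emph{Pilot fit.} We follow \cite{Krieg}. Start from $\tilde f_{-1}=0$. At stage $t=0,\dots,\lfloor\log_2(\delta N)\rfloor$, take $\lceil2^{2s+1}M(2^t)\rceil$ fresh points. Estimate the coefficients $c_j(f-\tilde f_{t-1})$ with $\rho_j\le2^t$ by sample means, and add the resulting polynomial to $\tilde f_{t-1}$. For $f\in\cF$,
\[
\E\|f-\tilde f_t\|^2\le C4^{-st}+2^{-2s-1}\,\E\|f-\tilde f_{t-1}\|^2 .
\]
By induction, the final fit $\tilde f$ satisfies $\E\|f-\tilde f\|^2\le C\delta^{-2s}\lambda^2$. Its frequencies have $\rho_j\le\delta N$. For large $n$, there remain $n'\ge(1-C\delta)n$ unused points.

\emph{Choice of factors.} Put $t_j(\ell)=n^{-1}\sum_{j'}\ell_{j'}\ell_{j-j'}$, so that $T\chi_j=t_j(\ell)\chi_j$. Parseval's identity and Lemma~\ref{lem:layer} give $\sum_jt_j(\ell^*)^2=o(n)$. Hence the symmetric set
\[
\cE=\{j:\rho_j\le\delta N\}\cup\{j:t_j(\ell^*)>\delta\}
\]
has at most $C\delta n$ elements, only $o(n)$ of which belong to the second part. Define
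\[
\ell_j=1-\eta\quad(j\in\cE),\qquad\ell_j=\{1-(1+\theta)\lambda a_j\}_+\quad(j\notin\cE).
\]
Then $\limsup_n\max_j\ell_j<1$, and $t_j(\ell)\le C\delta$ for $j\notin\cE$. Also $\sum_j\ell_j^2\le(\gamma_n+C\delta)n$. By \eqref{eq:mid}, $q\le(1-c_0^2\theta+C\delta)n$. Take $r=\lfloor(1-c_0^2\theta/2)n\rfloor$ and any $B\to\infty$. For small $\delta$, the set-up of Section~\ref{sec:clt} and Condition~\ref{c:lev} hold with sample size $n'$, by Lemma~\ref{lem:layer}.

\emph{Risk.} The mean squared error of $\hat\mu_{n'}(g)$ is a bounded quadratic form in $g\in L^2(P)$. It is invariant under translations of $g$, since the sample is uniform and \eqref{eq:fit} is equivariant. It therefore equals $\sum_jS_j|c_j(g)|^2$. Here $S_j$ is the mean squared error for $\sqrt2\cos(2\pi j\cdot x)$ if $j\ne0$, and for the constant $1$ if $j=0$.

For these integrands, $\sigma=1-\ell_j$ and $|\eps|/\sigma\le\sqrt2$. Theorem~\ref{thm:clt}(i) applies to every sequence $j=j_n$, so its conclusion holds uniformly in $j$. By \eqref{eq:flat}, for large $n$,
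\[
S_j\le(1+C\delta)\frac{(1-\ell_j)^2}{n(1-\gamma_n)}\le(1+C\delta)(1+\theta)^2a_j^2R_n^*\quad(j\notin\cE),\qquad S_j\le\frac{C\eta^2}n\quad(j\in\cE).
\]
The pilot fit is independent of the $n'$ points, and $c_j(\tilde f)=0$ outside $\cE$. Uniformly over $\cF$, the mean squared error of $P(\tilde f)+\hat\mu_{n'}(f-\tilde f)$ is thus at most
\[
\bigl\{(1+C\delta)(1+\theta)^2+C\eta^2\delta^{-2s}\bigr\}R_n^* .
\]
Moreover, $\sum_j|\ell_j-\ell_j^*|\le C(\theta+\delta)n$. A diagonal choice of $\theta,\delta,\eta\to0$ with $\eta\delta^{-s}\to0$ gives the rules described in the theorem, with worst-case error at most $\{1+o(1)\}R_n^*$. \qed

\subsection{Interpolation at the sample points}

A random variable has \emph{degree at most $p$} if it is a sum of square-integrable functions of at most $p$ of the variables $X_1,\dots,X_n$. Let $\E_i$ denote averaging over $X_i$, and let $\|\cdot\|_2$ be the norm of $L^2(\pr)$. For $Y$ of degree at most $p$, the Hoeffding decomposition gives
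\begin{equation}\label{eq:deg}
\sum_i\|Y-\E_iY\|_2^2\le p\,\|Y\|_2^2 .
\end{equation}
For $w\in\mathbb R^n$, write $|w|_a=(n^{-1}\sum_i|w_i|^a)^{1/a}$.

\begin{lemma}\label{lem:deg}
Let $\phi$ be a real function with $|\phi|\le\theta$, $nP(\phi^2)\le\theta^2$ and $n|c_j(\phi)|\le\theta$ for all $j$. Let $W$ be the matrix with entries $\phi(X_i-X_k)$ for $i\ne k$ and with zero diagonal. If the entries of $w$ have degree at most $p-2$, then those of $Ww$ have degree at most $p$, and $\E|Ww|_2^2\le(4p\theta)^2\,\E|w|_2^2$.
\end{lemma}

\begin{proof}
The claim on degrees is clear. Put $y=Ww$. For $i\ne k$, split $y_i$ into $y_i-\E_ky_i$ and $\E_ky_i$. Split $w_k$ into $w_k-\E_iw_k$ and $\E_iw_k$. This gives four terms in $\E(y_iW_{ik}w_k)$.

For the term with two differences, use $|\phi|\le\theta$. For the two mixed terms, use the Cauchy--Schwarz inequality and $\E_iW_{ik}^2=\E_kW_{ik}^2\le\theta^2/n$. For the last term, condition on the other $n-2$ points. Then $\E_ky_i$ depends only on $X_i$ and $\E_iw_k$ only on $X_k$, while convolution with $\phi$ has norm at most $\theta/n$. Altogether,
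\[
|\E(y_iW_{ik}w_k)|\le\theta\bigl(\|y_i-\E_ky_i\|_2+n^{-1/2}\|y_i\|_2\bigr)\bigl(\|w_k-\E_iw_k\|_2+n^{-1/2}\|w_k\|_2\bigr).
\]
Sum over $i\ne k$ and use the Cauchy--Schwarz inequality and \eqref{eq:deg}. We find
\[
\E|y|_2^2\le\theta(\sqrt p+1)^2(\E|y|_2^2)^{1/2}(\E|w|_2^2)^{1/2},
\]
and $(\sqrt p+1)^2\le4p$.
\end{proof}

Fix an integer $\beta>s+1$ and define $\|g\|_*^2=\sum_j(1+\rho_j/N)^{2\beta}|c_j(g)|^2$. If this is finite, the Fourier series of $g$ converges absolutely.

\begin{lemma}\label{lem:interp}
Fix $p\ge1$. Let $w\in\mathbb R^n$ have entries of degree at most $p$, with $\E|w|_4^4=O(1)$. There are events $\Omega_n$ with $\pr(\Omega_n)\to1$ and random continuous functions $g$ such that $g(X_i)=w_i$ for all $i$ on $\Omega_n$, and
\[
\E(\|g\|_*\one_{\Omega_n})\le Cp^{2\beta}(\E|w|_2^2)^{1/2}+o(1).
\]
The constant $C$ does not depend on $p$.
\end{lemma}

\begin{proof}
\emph{Step 1: a crude interpolant.} We show that, with probability tending to one, every $y\in\mathbb R^n$ has an interpolant $g$ with $\|g\|_*\le(\log n)^C|y|_2$.

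Choose $J$ with $2^J\asymp n(\log n)^2$. For $b=1,\dots,J-1$, let $\cR_b=\{x:|x_1|\le2^{-b},\ |x_2|\le2^{b-J}\}$. Let $Z(x)$ be the number of these boxes that contain $x$. Their indices form an interval, so $P(Z\ge l)\le8J2^{-J-l}$ for $l\ge1$. Hence $P(2^Z)\le1+8J^22^{-J}$. By Markov's inequality,
\[
\pr\Bigl\{\sum_{k\ne i}Z(X_k-X_i)\ge J-1\Bigr\}\le2^{1-J}\exp(8nJ^22^{-J})=o(1/n).
\]
So, with probability tending to one, each $i$ has an index $b(i)$ such that $X_i+\cR_{b(i)}$ contains no other sample point.

Take a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=1$, and put $\psi_b(x)=\psi(2^bx_1)\psi(2^{J-b}x_2)$. Let $g_b=\sum_{i:b(i)=b}y_i\psi_b(\cdot-X_i)$. Then $\sum_bg_b$ interpolates $y$. The terms of $g_b$ have disjoint supports. Thus $\|g_b\|\le C|y|_2$, and $\|\partial_1^{k_1}\partial_2^{k_2}g_b\|\le C2^{\beta J}|y|_2$ for $k_1,k_2\le\beta$. Since $g_b$ depends on $x_1$ and $x_2$ only, $\|g_b\|_*\le C(2^J/N)^\beta|y|_2$. This proves the claim.

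\emph{Step 2: successive corrections.} Let $t_n=\lceil(\log\log n)^2\rceil$. For $0\le t<t_n$, put $p_t=p+2t+2$ and $\theta_t=1/(8p_t)$. Let $J_t$ be the least $J$ with $|\Lambda_J|\ge n/\theta_t^2$. Uniformly in $t$, we have $J_t\sim\log_2n$. For large $n$, we also have $2^{J_t}\asymp Np_t^2$, with constants independent of $p$ and $t$.

Split $\phi_{J_t}$ into its parts outside and inside $U_{J_t}$. Let $W_t$ and $W_t'$ be the matrices formed from these two parts as in Lemma~\ref{lem:deg}. For large $n$, Lemma~\ref{lem:layer} gives
\[
nP(U_{J_t})\le\delta_n:=\exp(-\tfrac12\sqrt{\log n}).
\]
The outer part is bounded by $C(\log n)^{-1/2}\le\theta_t$. Its squared norm is at most $\theta_t^2/n$, and its Fourier coefficients are at most $(\theta_t^2+\delta_n)/n\le\theta_t/n$ in modulus. So Lemma~\ref{lem:deg} applies to $W_t$. Define
\[
w^0=w,\qquad w^{t+1}=-W_tw^t,\qquad g_t=\sum_iw_i^t\,\phi_{J_t}(\cdot-X_i).
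\]
By induction, $w^t$ has degree at most $p+2t$ and
\begin{equation}\label{eq:geo}
\E|w^t|_2^2\le4^{-t}\,\E|w|_2^2 .
\end{equation}
The vector of values of $g_t$ at the sample points is $w^t-w^{t+1}+W_t'w^t$.

\emph{Step 3: close pairs.} With probability tending to one, the following three statements hold for all $t<t_n$.
\begin{itemize}
\item We have $|w|_4\le\log n$, by Markov's inequality.
\item At most $n\delta_n^{1/2}$ rows of $W_t'$ are non-zero, since their expected number is at most $n\delta_n$.
\item Every sum $\sum_{k\ne i}|\phi_{J_t}(X_i-X_k)|$ is at most $(\log n)^{2d}$. Given $X_i$, its terms are independent and lie in $[0,1]$, and its mean is $O((\log n)^{2d-1})$ by Lemma~\ref{lem:layer}. Chernoff's bound applies.
\end{itemize}
The third statement bounds the norms of the symmetric matrices $W_t$ and $W_t'$ for $|\cdot|_4$ by $(\log n)^{2d}$. H\"older's inequality then gives
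\begin{equation}\label{eq:pairs}
|W_t'w^t|_2\le\delta_n^{1/8}|W_t'w^t|_4\le\delta_n^{1/8}(\log n)^{2dt_n+1}\le\exp(-c\sqrt{\log n}).
\end{equation}
Let $\Omega_n$ be the event on which this bound and the conclusion of Step~1 hold.

\emph{Step 4: conclusion.} We have $\|g_t\|^2=|\Lambda_{J_t}|^{-1}\sum_iw_i^tg_t(X_i)$ and $|\Lambda_{J_t}|\ge n$. The frequencies of $g_t$ satisfy $\rho_j\le CNp_t^2$. Hence
\[
\|g_t\|_*\le Cp_t^{2\beta}\bigl(|w^t|_2+|w^{t+1}|_2+|W_t'w^t|_2\bigr).
\]
Since $\sum_tp_t^{2\beta}2^{-t}\le Cp^{2\beta}$, the function $\sum_tg_t$ obeys the required norm bound, by \eqref{eq:geo} and \eqref{eq:pairs}. Its values fall short of $w$ by $y=w^{t_n}-\sum_tW_t'w^t$. By the same two bounds, $\E(|y|_2\one_{\Omega_n})$ tends to zero faster than any power of $1/\log n$. Adding the interpolant of $y$ from Step~1 finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pinsker}: lower bound}

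\emph{A function that nearly vanishes on the sample.} Apply Section~\ref{ss:exp} with $\ell=\ell^*$, $r=n$ and $\eps=1$. Its assumptions hold by Lemma~\ref{lem:layer}. Here $q=n$ and $T1=\gamma_n$. For $g\in V$, put
\[
\|g\|_\diamond^2=\sum_{j:\ell_j>0}\frac{1-\ell_j}{\ell_j}\,|c_j(g)|^2 .
\]
We claim that, for fixed $p$, the function $H$ of Lemma~\ref{lem:exp} satisfies
\begin{equation}\label{eq:fool}
\E H(X_1)^2\le\gamma_n^p+o(1),\quad\E\{P(H)-1\}^2\to0,\quad\E\|H\|_\diamond^2\le1+o(1),\quad\E H(X_1)^4=O(1).
\end{equation}

The first bound is \eqref{eq:H2}, whose main term vanishes because $q=r$. For the second, averaging $F_k$ over its last variable gives $\ell_0F_{k-1}/n$. So $\E P(H_k)^2\le k!/n$ for $k\ge1$, by \eqref{eq:U}.

For the third, $\|H_0\|_\diamond^2=(1-\ell_0)/\ell_0\to0$. For $k\ge1$, the number $\|H_k\|_\diamond$ is the $L^2(P)$ norm of the same path sum with the last edge replaced by the one with coefficients $\theta_j=\{\ell_j(1-\ell_j)\}^{1/2}$. By \eqref{eq:norm},
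\[
\E\|H_k\|_\diamond^2=\gamma_n^{k-1}(1-\gamma_n)+o(1).
\]
Different orders are uncorrelated, and these main terms sum to at most one.

For the fourth, note that $D_i\chi_j=\sum_{j'\ne j}\ell_{j'}\chi_{j'}(\cdot-X_i)\chi_j(X_i)$. So $n^kH_k(X_1)$ is a sum, with coefficients in $[0,1]$, of products $\prod_{t=1}^k\chi_{j_t}(X_{i_{t+1}}-X_{i_t})$, where $i_{k+1}=1$. A term of the fourth power defines a connected multigraph on the indices, with $4k$ edges and, say, $l$ vertices. The product of characters has expectation one if the frequencies balance at every vertex, and zero otherwise. Balanced frequencies are determined by their values off a spanning tree, so there are $O(n^{4k-l+1})$ choices. Each of the finitely many coincidence patterns arises from $O(n^{l-1})$ choices of indices. Thus $\E H_k(X_1)^4=O(1)$, and \eqref{eq:fool} is proved.

Fix a small $\delta>0$. The values $w_i=H(X_i)$ have degree at most $p+1$. Let $g$ be their interpolant from Lemma~\ref{lem:interp}. Since $\limsup\gamma_n<1$, we can fix $p$ so large that $\limsup_n\E(\|g\|_*\one_{\Omega_n})<\delta^3$. For large $n$, there is then an event $\Omega_n'\subset\Omega_n$ of probability at least $1-\delta$ on which
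\begin{equation}\label{eq:good}
(H-g)(X_i)=0\ \text{ for all }i,\qquad\|g\|_*\le\delta^2,\qquad P(H-g)\ge1-2\delta .
\end{equation}

\emph{The prior.} Let $f$ be a real, centred, stationary Gaussian field, independent of the sample, with
\[
\E|c_j(f)|^2=\tau_j=\varrho\Bigl\{\frac{\ell_j}{1-\ell_j}+\delta(1+\rho_j/N)^{-2\beta}\Bigr\},\qquad\varrho=(1-C_1\delta)R_n^* .
\]
It is continuous, because $\sum_j\tau_j^{1/2}<\infty$. We have $a_j=(1-\ell_j)/\lambda$ whenever $\ell_j>0$. Together with \eqref{eq:count}, this gives
\[
\sum_j\frac{a_j^2\ell_j}{1-\ell_j}=\frac1{R_n^*},\qquad\sum_ja_j^2(1+\rho_j/N)^{-2\beta}\le\frac C{\lambda^2}\sum_j(1+\rho_j/N)^{-2}\le\frac C{R_n^*}.
\]
Choose $C_1$, independent of $\delta$, so that $\sum_ja_j^2\tau_j\le1-\delta$. Each term of this sum is $O(1/n)$, uniformly in $j$. So $\sum_ja_j^2|c_j(f)|^2$ has variance $O(1/n)$, and $\pr(f\in\cF)\to1$.

\emph{The posterior.} Given the points and the values $f(X_i)$, the integral $P(f)$ is normal. Its mean is $\sum_i\omega_if(X_i)$, for weights that depend on the points only. Its variance is
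\[
\varsigma^2=\sum_j\tau_j|d_j|^2,\qquad d_j=P(\chi_j)-\sum_i\omega_i\chi_j(X_i).
\]
On $\Omega_n'$ the function $H-g$ vanishes on the sample, so $P(H-g)=\sum_jc_j(H-g)\,d_j$. By \eqref{eq:good} and the Cauchy--Schwarz inequality,
\[
1-2\delta\le\varsigma\varrho^{-1/2}\bigl(\|H\|_\diamond+\delta^{-1/2}\|g\|_*\bigr)\le\varsigma\varrho^{-1/2}G,\qquad G=\|H\|_\diamond+\delta .
\]
Since $\min(G^{-2},2)\ge2-G^2$, we deduce from \eqref{eq:fool} that, for large $n$,
\[
\E\min(\varsigma^2/\varrho,2)\ge(1-2\delta)^2\{2\pr(\Omega_n')-\E G^2\}\ge1-C\delta .
\]

Let $\tilde\mu$ be any estimator, let $Z$ be standard normal and independent of the sample, and fix $b>0$. For a normal law, the mean minimizes the expectation of every non-decreasing function of the absolute error. Therefore
\begin{align*}
\varrho^{-1}\sup_{f\in\cF}\E\{\tilde\mu-P(f)\}^2
&\ge\E\min(\varsigma^2Z^2/\varrho,\,2b)-2b\,\pr(f\notin\cF)\\
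&\ge(1-C\delta)\,\E\min(Z^2,b)-o(1),
\end{align*}
uniformly in $\tilde\mu$. Let $n\to\infty$, then $b\to\infty$ and $\delta\to0$. This gives $\liminf R_n/R_n^*\ge1$. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Now $\ell_j^*=\{1-(\rho_j/N)^s\}_+$. By \eqref{eq:count}, $\sum_j(\ell_j^*)^k\sim M(N)\int_0^1(1-u^s)^k\,du$. The case $k=1$ gives $M(N)\sim(1+1/s)n$, and the case $k=2$ gives $\gamma_n\to2s/(2s+1)$. Hence $R_n^*\sim(2s+1)N^{-2s}/n$, where
\[
N\sim\frac{(s+1)(d-1)!}{2^ds}\,\frac n{(\log n)^{d-1}} .
\]
The rules in the upper bound use the frequencies with $\rho_j<(1+\theta)^{-1/s}N$ and at most $C\delta n$ others. As $\theta,\delta\to0$, their number is $\{1+1/s+o(1)\}n$.
\end{proof}

\end{document}
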